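# Near-linear query complexity of convex training over any known family of large subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on heterogeneous data often means minimising the worst average loss over a family of *subpopulations*. If the family consists of all subsets of a given size, one can mine hard examples from random minibatches. For an arbitrary family, published methods use as many loss evaluations as $\mathrm{poly}(1/\epsilon)$ passes over the data. We show that polylogarithmically many passes suffice when the subpopulations are large.

Consider $n$ convex, 1-Lipschitz, possibly nonsmooth losses on a Euclidean domain of unit diameter. Fix any known family of subpopulations, each holding at least an $\alpha$ fraction of them. We attain expected suboptimality $\epsilon$ with
$$O\big(n\Lambda^7+\alpha^{-1}\epsilon^{-3}\Lambda^4\log(n/\epsilon)\big)$$
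expected first-order queries, where $\Lambda=O(\log\frac1{\alpha\epsilon})$. The bound is independent of the dimension and of the number of subpopulations, and it extends to mining over labels. Conversely, for small $\epsilon$ and sufficiently large $n$, some families with $\alpha=1/2$ require $\Omega(n\log(1/\epsilon))$ queries. The upper bound counts queries only: our algorithm is not computationally efficient.

## 1 Introduction

A retrieval model is trained on a very large table of example–label losses, and must serve many groups of users. *Scalability* limits how many entries of this table can be evaluated. *Uniformity* asks that no group be neglected. These demands conflict, since it takes loss evaluations to learn which group is worst off.

Rawat et al. (2020) address both with doubly-stochastic mining (S²M), which trains on the hardest sampled labels of the hardest sampled examples. Their analysis targets the worst loss over *all* subsets of $k'$ examples. This family is symmetric, so a random minibatch resembles the whole problem. It is also pessimistic, since the $k'$ noisiest examples count as a subpopulation.

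One may prefer to protect a chosen family, such as subpopulations defined through covariates (Duchi et al., 2020). Such a family can have exponentially many overlapping members and no symmetry. To our knowledge, all published guarantees for general families and nonsmooth losses use polynomially many passes in $1/\epsilon$. The best exponent is $2/3$ (Carmon and Hausler, 2022). We therefore ask: *how many loss evaluations does it take to protect an arbitrary family of large subpopulations?*

We answer this up to logarithmic factors, for convex Lipschitz losses and large samples. A *pass* will mean $n$ adaptively chosen queries. Our contributions are:

1. We show that $O(\log^7\frac{n}{s\epsilon})$ passes suffice for any known family whose members have size at least $s$, provided $s\ge\epsilon^{-3}\ln(2n/\epsilon)$ and computation is unrestricted (Theorem 1).
2. We obtain this for every convex aggregate that gives each loss weight at most $1/s$. This includes joint mining of examples and labels (§3.2).
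3. We show that $\Omega(\log(1/\epsilon))$ passes are necessary for large $n$, even if every subpopulation contains half the data (Theorem 2).

In more detail, we keep a cache of lower bounds on the losses, and refresh it at random. The difficulty is that the cache is stale. Our sampling rule, *rarity mining*, refreshes an entry more often when its current risk of being stale was hard to foresee. We prove that the remaining staleness forces the earlier caches to have had *slack*. A geometrically weighted average of the iterates then cancels the staleness of each phase against the slack of the preceding one.

## 2 Background and notation

We describe the objective and the query model. Table 1 lists recurring symbols. Throughout, $O(\cdot)$ hides only universal constants.

| Symbol | Meaning |
|---|---|
| $n$ | number of component losses |
| $s$, $\alpha=s/n$ | minimum size and mass of a subpopulation |
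| $\ell_j$, $\sigma$, $L$ | component loss, aggregator, objective |
| $w^*$, $L^*$ | minimiser and minimum of $L$ |
| $h_{\tau,j}$, $m_\tau$ | cache for $\ell_j$ and posterior mean of $w^*$ before step $\tau$ |

*Table 1: Recurring symbols.*

### 2.1 Worst-subpopulation losses

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most 1 and $0\in\mathcal W$. Let $\ell_1,\dots,\ell_n:\mathcal W\to\mathbb R$ be convex and 1-Lipschitz, and write $\ell=(\ell_1,\dots,\ell_n)$. We minimise
$$L(w)=\sigma(\ell(w))$$
for a convex *aggregator* $\sigma:\mathbb R^n\to\mathbb R$.

For $1\le s\le n$, call $\sigma$ *$s$-diffuse* if each of its subgradients $p$ satisfies
$$0\le p_j\le 1/s\ \text{ for all }j,\qquad \sum_j p_j\le1.\tag{1}$$
The main example is the worst loss over a family $\mathcal G$ of subsets of $[n]$, each of size at least $s$:
$$\sigma(z)=\max_{G\in\mathcal G}\frac1{|G|}\sum_{j\in G}z_j.\tag{2}$$

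### 2.2 Query complexity

An *instance* consists of the losses and a first-order oracle. On a query $(j,w)\in[n]\times\mathcal W$, the oracle returns $\ell_j(w)$ and a fixed subgradient of norm at most 1. The algorithm knows $\mathcal W$ and $\sigma$.

Let $Q(\epsilon)$ be the least worst-case expected number of queries of a randomised algorithm whose output $\hat w\in\mathcal W$ satisfies $\mathbb E L(\hat w)-L^*\le\epsilon$ on every instance.

## 3 Rarity mining

### 3.1 Main results

**Theorem 1.** *Pick any dimension $d$, any domain $\mathcal W$ as above, any $s$-diffuse $\sigma$, and any $\epsilon\in(0,1/2]$. Let $\alpha=s/n$ and $\Lambda=\lceil4\log_2(2/(\alpha\epsilon))\rceil$. Then*
$$Q(\epsilon)=O\left(n\Lambda^7+\frac{\Lambda^4\ln(2n/\epsilon)}{\alpha\epsilon^3}\right).$$
*In particular, $O(\Lambda^7)$ passes suffice if $s\ge\epsilon^{-3}\ln(2n/\epsilon)$.*

**Theorem 2.** *There are universal constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $n\ge n_0(\epsilon)$, there are a domain of dimension $O(\log(1/\epsilon))$ and a family $\mathcal G$ of sets of size at least $n/2$ for which (2) has*
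$$Q(\epsilon)\ge c\,n\log(1/\epsilon).$$

Thus, for fixed $\alpha\le1/2$ and large $n$, the worst-case number of passes is $\log^{\Theta(1)}(1/\epsilon)$. Some condition on $s$ is unavoidable, since the maximal loss ($s=1$) requires $\Omega(\epsilon^{-2/3})$ passes (Carmon et al., 2021).

### 3.2 Special cases

(a) *Overlapping groups.* Theorem 1 applies to (2) with no dependence on $|\mathcal G|$.

(b) *Examples and labels.* Take $N$ examples and $K$ labels, with one convex 1-Lipschitz loss for each example and negative label. Score an example by the average of its top $k$ losses (Reddi et al., 2019). Then take the worst average score over any family of sets of at least $k'$ examples. This aggregator is $kk'$-diffuse, with $n=N(K-1)$. The family of all $k'$-subsets gives the full-batch, full-label S²M objective.

(c) *Robust optimisation.* One may take $\sigma(z)=\max_{p\in\mathcal P}\{\langle p,z\rangle-\psi(p)\}$, for any compact set $\mathcal P$ satisfying (1) and any continuous penalty $\psi$.

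### 3.3 Reduction to a known prior

A *cut* for $j$ at $w$ is an affine function $c$ such that
$$\|\nabla c\|\le1,\qquad c\le\ell_j\text{ on }\mathcal W,\qquad c(w)\ge\ell_j(w)-\epsilon .$$
Every cut satisfies $0\le\ell_j-c\le3$ on $\mathcal W$. A *rounded instance* answers each query $(j,w)$ with a fixed cut, drawn from a finite set.

**Lemma 3.** *Suppose that, for every $s$-diffuse $\sigma$ and every finitely supported prior on rounded instances, some algorithm knowing the prior makes at most $q$ queries on average and has average suboptimality $O(\epsilon)$. Then $Q(C\epsilon)\le n+2q$ for a universal constant $C$.*

From now on the instance is drawn from such a prior. We fix a minimiser $w^*$ for each instance, so $w^*$ and $L^*$ are random.

### 3.4 The algorithm

Set
$$\eta=2^{-\Lambda},\qquad R=1200\Lambda^3+\frac{\ln(2n/\epsilon)}{s\epsilon^3},\qquad T=\left\lceil\frac{nR\Lambda^4}{\eta}\right\rceil,\qquad\lambda=\frac RT.$$
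These choices give
$$\Lambda\ge8,\qquad\Lambda^2\eta\le\alpha\epsilon,\qquad4\lambda<\eta.\tag{3}$$

There are $\Lambda$ *phases*, each consisting of $T$ *rounds*. A round has one *step* for each label $(j,\delta,\pi)$, where
$$j\in[n],\qquad\delta\in\{2,1,\tfrac12,\dots,4\eta\},\qquad\pi\in\{1,\tfrac12,\dots,2\eta\}.$$
The total number of steps is $Z=nT\Lambda^3$, and $\ln(Z+1)=O(\ln(2n/\epsilon))$. Most steps make no query.

Let $\mathcal H_\tau$ be the history of answers and coins before step $\tau$, and let $w_\tau$ be the current iterate. Let $m_\tau=\mathbb E[w^*\mid\mathcal H_\tau]$. The cache $h_{\tau,j}$ is the maximum of all cuts received for $j$ so far.

Suppose step $\tau$ has label $(j,\delta,\pi)$. Let $c_\tau$ be the cut that a query $(j,w_\tau)$ would return, whether or not that query is made. Define
$$m_\tau^+=\mathbb E[w^*\mid\mathcal H_\tau,c_\tau],\qquad D_\tau=\big[c_\tau(m_\tau^+)-h_{\tau,j}(m_\tau^+)\big]_+.$$
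Thus $D_\tau$ is the correction that the query would make to the cache.

The step is *flagged* if the risk of a correction of size $\delta$ is about $\pi$:
$$C_\tau=\big\{\pi/2<\mathbb P(D_\tau\ge\delta\mid\mathcal H_\tau)\le\pi\big\}.$$
We measure its rarity by the smallest probability that the flag was ever assigned:
$$\rho_\tau^{\min}=\min_{t\le\tau}\mathbb P(C_\tau\mid\mathcal H_t).$$
This depends only on the prior, the history, and the sampling rule at earlier steps. The following algorithm is therefore well defined.

> **Algorithm 1: Rarity mining**
>
> 1. Obtain a cut for every $j$ at $0$, and set $w_1=0$.
> 2. For $\tau=1,\dots,Z$:
>    - Set $\mu_\tau=\lambda/\max\{\rho_\tau^{\min},\eta\}$ if $C_\tau$ holds, and $\mu_\tau=\lambda$ otherwise.
>    - Draw $V_\tau$ uniformly from $[0,1]$. If $V_\tau\le\mu_\tau$, query $(j,w_\tau)$ and cache $c_\tau$.
>    - If the query was made and $c_\tau(w_\tau)-c_\tau(m_\tau^+)>\epsilon$, *update* by setting $w_{\tau+1}=\mathrm{Proj}_{\mathcal W}(w_\tau-\epsilon\nabla c_\tau)$. Otherwise set $w_{\tau+1}=w_\tau$.
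> 3. Return $\bar w=\sum_{i=1}^{\Lambda}\omega_i\,\mathrm{avg}_{t\in i}\,w_t$, where $\omega_i=2^i/(2^{\Lambda+1}-2)$.

Here $\mathrm{avg}_{t\in i}$ averages over the first steps of the $T$ rounds of phase $i$.

Let $\Theta$ be the set of steps at which an update occurs. Also define the event
$$S_\tau=\{\|m_\tau^+-m_\tau\|>\epsilon\}\cup\{c_\tau(w_\tau)-c_\tau(m_\tau^+)>\epsilon\}.$$

**Lemma 4.** *The loop in Algorithm 1 makes at most $nR\Lambda^4$ queries in expectation. Moreover,*
$$\mathbb E|\Theta|\le\epsilon^{-2},\qquad\lambda\sum_\tau\mathbb P(S_\tau)\le2\epsilon^{-2}.$$

## 4 Analysis of rarity mining

The analysis has three parts:

1. We bound the suboptimality by the staleness of the cache minus its slack.
2. We show that staleness in one phase forces twice as much slack in the preceding phase.
3. We telescope over the phases.

### 4.1 Warm-up: why staleness can be harmless

We begin informally. Under uniform refreshing, a correction arrives about one pass late. One might therefore expect the error to decay only as the reciprocal of the number of passes.

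Suppose, however, that the corrections fall on a random-looking set of entries. The behaviour of $w^*$ on the cached cuts can be described by a short summary, which cannot predict most of this set. So $w^*$ must leave room for such corrections wherever they fall, and earlier posterior means inherit this room.

This argument weakens when corrections concentrate in a small region whose location is learned late. In that case the corresponding flags were unlikely beforehand. Rarity mining oversamples them by the factor that the argument loses.

### 4.2 From suboptimality to staleness

Let $p$ be a subgradient of $\sigma$ at $\ell(\bar w)$, chosen by a fixed rule. The instance and $\Theta$ determine all the iterates, and hence determine $p$.

Let $y_t=(h_{t,j}(m_t))_{j\in[n]}$ be the vector of cached losses. Define
$$A_\tau=C_\tau\cap\{D_\tau\ge\delta\},\qquad e_i=\frac1T\,\mathbb E\sum_{\tau\text{ in phase }i}p_j\,\delta\,\mathbf 1_{A_\tau}.$$
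In such expressions, $(j,\delta,\pi)$ always denotes the label of $\tau$.

**Lemma 5.** *We always have $\langle p,\ell(w_t)-y_t\rangle\le3$. For every phase $i$,*
$$\mathrm{avg}_{t\in i}\ \mathbb E\langle p,\ell(w_t)-y_t\rangle\le e_i+O(\epsilon).$$

### 4.3 From staleness to slack

For a function $g$ of independent Bernoulli variables $M=(M_\tau)$, define a smoothing $\mathsf Tg(M)=\mathbb E[g(M')\mid M]$. Here $M'$ independently keeps each coordinate of $M$ with probability
$$\theta=\frac1{\Lambda(\Lambda+1)},$$
and otherwise resamples it from its own law.

Suppose each of several coordinates forces the conditional mean of $g$ to be large. The next lemma shows that, after smoothing, the other coordinates very rarely undo this.

**Lemma 6.** *Let $0\le g\le3$, and let $b=\sum_{\tau\in J}\gamma_\tau M_\tau$ with $0<\gamma_\tau\le2$. Suppose that $\mathbb Eb\le8\,\mathbb Eg$, and that $\mathbb E[g\mid M_\tau=1]\ge\gamma_\tau/16$ for all $\tau\in J$. Then*
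$$\mathbb E\big[b-300\Lambda^3\,\mathsf Tg\big]_+=O(\Lambda\eta).$$

This leads to the central estimate.

**Proposition 7.** *Let $2\le i\le\Lambda$, and let $t$ be the first step of a round in phase $i-1$. There is a random vector $z_t$, defined using additional independent randomness, such that*
$$\mathbb E\,\sigma(z_t)\le\mathbb EL^*,\qquad\mathbb E\langle p,z_t-y_t\rangle\ge2e_i-O(\epsilon).$$

Since $\omega_i=2\omega_{i-1}$, the terms $e_i$ in Lemma 5 and Proposition 7 cancel. Only the staleness of the first phase remains, and its weight is exponentially small. This gives Theorem 1.

### 4.4 Why logarithmically many passes are needed

For Theorem 2, we hide a path in a binary tree. Each node switches on a sparse pattern of losses. The pattern belongs to one of two random codes, and the code determines the next step of the path.

Identifying the code takes a constant fraction of a pass at that node. The subpopulations are built from the codewords, and they force every near-minimiser to reveal the path. Errors grow by a constant factor per level, which permits a depth of order $\log(1/\epsilon)$.

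### 4.5 Relation to existing work

Table 2 lists the closest results for nonsmooth convex losses.

| Method | Family | Queries |
|---|---|---|
| Subgradient method | any | $O(n\epsilon^{-2})$ |
| Levy et al. (2020) | all sets of size $\alpha n$ | $\tilde O(\alpha^{-1}\epsilon^{-2})$ |
| Soma et al. (2022); Haghtalab et al. (2022) | any | $\tilde O(\lvert\mathcal G\rvert\epsilon^{-2})$ |
| Carmon and Hausler (2022) | any | $(n\epsilon^{-2/3}+\epsilon^{-2})\,\mathrm{polylog}(\lvert\mathcal G\rvert/\epsilon)$ |
| Theorem 1 | any, with sets of size $\ge\alpha n$ | $(n+\alpha^{-1}\epsilon^{-3}\log n)\,\mathrm{polylog}\frac1{\alpha\epsilon}$ |

*Table 2: Query bounds for (2). The second and third rows assume bounded losses.*

Theorem 1 improves on these bounds for rich families of large subpopulations. Sampling can be cheaper for small or symmetric families, and the earlier methods use far less computation. Mehta et al. (2024) also allow general uncertainty sets. They assume smooth losses and strong regularisation, and their number of passes depends polynomially on condition numbers. Lindgren et al. (2021) study stale caches in retrieval.

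Several of our ingredients are borrowed.

- Combining the minimax theorem with a Bayesian algorithm follows Bubeck et al. (2015). Charging errors to information about the optimum follows Russo and Van Roy (2016).
- The descriptions of the iterates and of $w^*$ are perceptron compression schemes, in the sense of Littlestone and Warmuth (1986).
- Lemma 6 rests on the reverse hypercontractivity theorem of Mossel et al. (2013).
- The intuition behind Proposition 7 is related to the spread lemma (Alweiss et al., 2021) and its proof by planting (Mossel et al., 2022).
- The lower bound combines chain constructions, as in Carmon et al. (2021), with random codes in the spirit of soft covering (Wyner, 1975).

## 5 Conclusion and future work

For convex Lipschitz losses, any known family of sufficiently large subpopulations can be protected using polylogarithmically many passes. Some families require logarithmically many.

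Our algorithm needs a minimax computation and exact posteriors. The main open problem is to attain a similar query bound in polynomial time, given an oracle for $\sigma$. We also do not claim that the exponent 7 or the size threshold $\epsilon^{-3}$ is optimal.

## A Proofs

### Proof of Lemma 3

One pass at $0$ reveals the integer parts of the $\ell_j(0)$. Subtract them from the losses, and translate the argument of $\sigma$ to compensate. This preserves (1), and now $|\ell_j|\le2$.

Fix finite $\epsilon/8$-nets of $\mathcal W$ and of the unit ball. To answer $(j,w)$, query the nearest net point $w'$. Round the value down to a multiple $v$ of $\epsilon/8$, and round the subgradient to a net point $g$. Then
$$c(x)=v+\langle g,x-w'\rangle-\epsilon/8$$
is a cut for $j$ at $w$.

The table of all such answers takes finitely many values. Choose one representative instance for each table. Instances sharing a table have losses within $\epsilon$ of each other everywhere. By (1), their suboptimalities differ by at most $2\epsilon$.

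Now consider a finite zero-sum game. One player picks a representative. The other picks a decision tree that reads distinct table entries and outputs a net point. The payoff is
$$\frac{\text{suboptimality}}{C'\epsilon}+\frac{\text{number of queries}}q.$$
Rounding an output to the net costs at most $\epsilon/8$. So for a large enough constant $C'$, every prior admits a reply with expected payoff at most 2.

By the minimax theorem, one randomised tree has expected payoff at most 2 against every representative. Both terms of the payoff are nonnegative, so the claim holds with $C=2C'+2$. ∎

### Proof of Lemma 4

Fix $\tau$ and $x>0$. Stopping at the first $t\le\tau$ with $\mathbb P(C_\tau\mid\mathcal H_t)\le x$ gives
$$\mathbb P(C_\tau,\ \rho_\tau^{\min}\le x)\le x.$$
Integrating this tail bound,
$$\mathbb E\frac{\mathbf 1_{C_\tau}}{\max\{\rho_\tau^{\min},\eta\}}\le1+\ln(1/\eta).$$
Hence $\mathbb E\mu_\tau\le\lambda(2+\Lambda\ln2)\le\lambda\Lambda$. Summing over the $Z$ steps gives $nR\Lambda^4$.

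If step $\tau$ makes a query, then $m_{\tau+1}=m_\tau^+$. If it also updates, then
$$\mathbb E\big[\|w_{\tau+1}-w^*\|^2-\|w_\tau-w^*\|^2\mid\mathcal H_{\tau+1}\big]\le\epsilon^2-2\epsilon\langle\nabla c_\tau,w_\tau-m_\tau^+\rangle\le-\epsilon^2.$$
Since $\|w_1-w^*\|\le1$, we get $\mathbb E|\Theta|\le\epsilon^{-2}$.

The sequence $m_\tau$ is a martingale in $\mathcal W$, so $\sum_\tau\mathbb E\|m_{\tau+1}-m_\tau\|^2\le1$. It therefore has at most $\epsilon^{-2}$ jumps larger than $\epsilon$ in expectation.

Every query on $S_\tau$ causes an update or such a jump. Finally, $\mu_\tau\ge\lambda$, and $V_\tau$ is independent of $S_\tau$. This gives the last claim. ∎

### Proof of Lemma 5

The initial cut gives $\ell_j(w_t)-y_{t,j}\le2+\epsilon\le3$. Together with (1), this proves the first claim.

By Lemma 4, the expected number of rounds containing a query is at most $\eta T$. These rounds contribute at most $3\eta$ to the average.

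Consider a round with no queries, starting at $t$. Throughout this round, the iterate, the cache and the posterior on instances are constant. So all its steps with entry $j$ share the same $c$, $m^+$, $D$ and $S$. Outside $S$,
$$\ell_j(w_t)\le c(w_t)+\epsilon\le c(m^+)+2\epsilon\le h_{t,j}(m^+)+D+2\epsilon\le y_{t,j}+D+3\epsilon.$$
Since $D\le3$ and $4\eta\le\epsilon$, we also have
$$D\le\epsilon+\sum_\delta\delta\,\mathbf 1\{D\ge\delta\}.$$

Fix $\delta$. If the conditional probability of $D\ge\delta$ exceeds $\eta$, exactly one step $(j,\delta,\pi)$ is flagged. The remaining case is covered by the event
$$U_\tau=\{D_\tau\ge\delta,\ \mathbb P(D_\tau\ge\delta\mid\mathcal H_\tau)\le\eta\},$$
which has probability at most $\eta$. Thus, in a round with no queries,
$$\langle p,\ell(w_t)-y_t\rangle\le4\epsilon+\sum_{\tau\text{ in the round}}p_j\big(\delta\mathbf 1_{A_\tau}+3\cdot\mathbf 1_{S_\tau}+2\cdot\mathbf 1_{U_\tau}\big).$$

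Average over the rounds and take expectations. By $p_j\le1/s$, Lemma 4 and (3), the last two terms contribute at most
$$\frac6{sR\epsilon^2}+\frac{2\Lambda^2\eta}\alpha=O(\epsilon).\qquad∎$$

### Proof of Lemma 6

We use the following result of Mossel et al. (2013, Corollary 1.11). On any finite product probability space, let $\mathsf T$ keep each coordinate with probability $\theta$ and resample it otherwise. If $a'<a<1$ and $\theta\le(1-a)/(1-a')$, then every positive function $g$ satisfies
$$\|\mathsf Tg\|_{a'}\ge\|g\|_a,\qquad\text{where }\|g\|_a=(\mathbb Eg^a)^{1/a}.$$
We take $a=1-1/\Lambda$ and $a'=-\Lambda$. The inequality extends to nonnegative $g$ by continuity.

*Step 1: a lower tail bound.* We claim that every $g$ with values in $[0,3]$ satisfies
$$\mathbb P(\mathbb Eg>8\,\mathsf Tg+3\eta)\le\eta.\tag{4}$$
This is trivial if $\mathbb Eg\le3\eta$. Otherwise, $g^a\ge3^{a-1}g$ gives
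$$\|g\|_a\ge\mathbb Eg\cdot(\mathbb Eg/3)^{1/(\Lambda-1)}\ge\mathbb Eg/4.$$
So $\mathbb E(\mathsf Tg)^{-\Lambda}\le(\mathbb Eg/4)^{-\Lambda}$. Markov's inequality now gives $\mathbb P(\mathsf Tg<\mathbb Eg/8)\le2^{-\Lambda}$, which proves (4).

*Step 2: the largest term.* Let $g_\tau$ be $g$ with coordinate $\tau$ fixed to 1. When $M_\tau=1$, we have $\mathsf Tg\ge\theta\,\mathsf Tg_\tau$.

Let $N_\tau$ be the exceptional event in (4) for $g_\tau$. It is independent of $M_\tau$. Since $\gamma_\tau\le16\,\mathbb Eg_\tau$, the largest term $\gamma^*=\max_{\tau\in J}\gamma_\tau M_\tau$ satisfies
$$\gamma^*\le\frac{128}\theta\,\mathsf Tg+48\eta+\sum_{\tau\in J}\gamma_\tau M_\tau\mathbf 1_{N_\tau}.$$
The last sum has mean at most $\eta\,\mathbb Eb\le24\eta$.

*Step 3: the sum.* For $u\in\{2,1,\frac12,\dots\}$, let $b_u$ be the part of $b$ with $\gamma_\tau\le u$. Independence gives $\mathbb E\exp(b_u/u)\le\exp(2\mathbb Eb/u)$. Since $[x]_+\le e^x$,
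$$\mathbb E[b_u-2\mathbb Eb-\Lambda u]_+\le u\eta.$$
These bounds sum over $u$ to $4\eta$.

If $b>0$, the smallest $u\ge\gamma^*$ has $b_u=b$ and $u\le2\gamma^*$. Therefore
$$\mathbb E[b-2\mathbb Eb-2\Lambda\gamma^*]_+\le4\eta.$$
Also, by (4), $2\mathbb Eb\le16\,\mathbb Eg\le128\,\mathsf Tg+r$, where $r\ge0$ has mean at most $96\eta$.

Combine these bounds with Step 2, and use $128+256\Lambda/\theta\le300\Lambda^3$. ∎

### Proof of Proposition 7

Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal H_t$. Below, $\tau$ ranges over phase $i$. Set $\rho_\tau=\mathbb P_t(C_\tau)$, so that
$$\rho_\tau\pi/2\le\mathbb P_t(A_\tau)\le\rho_\tau.\tag{5}$$
For each $j$, choose a cut $a_j$ in the cache at time $t$ with $a_j(m_t)=y_{t,j}$. Let
$$G_j=\ell_j(w^*)-a_j(w^*)\in[0,3].$$

*Step 1: a short summary of $w^*$.* Start from $\xi=0$. While some $j$ has $|a_j(\xi)-a_j(w^*)|>\epsilon$, take the first such $j$. Move $\xi$ by $\pm\epsilon\nabla a_j$, with the sign that reduces this discrepancy.

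Each move reduces $\|\xi-w^*\|^2$ by more than $\epsilon^2$, so there are at most $\epsilon^{-2}$ moves. The final $\xi$ satisfies
$$|a_j(\xi)-a_j(w^*)|\le\epsilon\quad\text{for all }j.\tag{6}$$
Given $\mathcal H_t$, it is determined by the list of moves. Its conditional entropy is therefore at most $I=\epsilon^{-2}\ln(2n+1)$.

*Step 2: discarding the corrections that $\xi$ predicts.* Define
$$\tilde\pi_\tau=\mathbb P(D_\tau\ge\delta\mid\mathcal H_\tau,\xi),\qquad B_\tau=A_\tau\cap\{\tilde\pi_\tau>4\pi\}.$$
For $u>4v$, the binary relative entropy satisfies
$$\mathrm{kl}(u\|v)\ge u\ln(u/v)-u\ge u/3.$$

On the independent event $V_\tau\le\lambda$, step $\tau$ reveals whether $D_\tau\ge\delta$. The conditional mutual information between this step and $\xi$ is therefore at least
$$\lambda\,\mathbb E_t\,\mathrm{kl}\big(\tilde\pi_\tau\,\big\|\,\mathbb P(D_\tau\ge\delta\mid\mathcal H_\tau)\big)\ge\frac\lambda3\,\mathbb P_t(B_\tau).$$
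By the chain rule, $\lambda\sum_\tau\mathbb P_t(B_\tau)\le3I$.

Call $\tau$ *regular* if
$$\rho_\tau\ge\eta\qquad\text{and}\qquad\mathbb P_t(B_\tau)\le\delta\,\mathbb P_t(A_\tau)/6.$$
Regularity is determined by $\mathcal H_t$. Set $A_\tau^\circ=A_\tau\setminus B_\tau$ for regular $\tau$, and $A_\tau^\circ=\emptyset$ otherwise. In every case,
$$\delta\,\mathbb P_t(A_\tau\setminus A_\tau^\circ)\le2\eta+6\,\mathbb P_t(B_\tau).$$
Define $e^\circ$ in the same way as $e_i$, with $A_\tau^\circ$ in place of $A_\tau$. Since $p_j\le1/s$,
$$e_i-e^\circ\le\frac{2\Lambda^2\eta}\alpha+\frac{18I}{sR}=O(\epsilon).\tag{7}$$
From here on, only regular steps are used.

*Step 3: independent marks.* Let
$$K_\tau=A_\tau^\circ\cap\{V_\tau\le\lambda/\rho_\tau\},\qquad\kappa_\tau=4\pi\lambda/\rho_\tau.$$
By (3), $\kappa_\tau<1$. By the definition of $B_\tau$, we have $\mathbb P(K_\tau\mid\mathcal H_\tau,\xi)\le\kappa_\tau$.

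The algorithm queries on $C_\tau\cap\{V_\tau\le\lambda/\rho_\tau\}$, because $\rho_\tau\ge\max\{\rho_\tau^{\min},\eta\}$. Hence $K_\tau$ is determined by $(\mathcal H_{\tau+1},\xi)$.

Set $M_\tau=1$ on $K_\tau$. Outside $K_\tau$, use fresh randomness to set $M_\tau=1$ with the probability that makes $\mathbb P(M_\tau=1\mid\mathcal H_\tau,\xi)$ equal to $\kappa_\tau$. Otherwise set $M_\tau=0$.

Earlier marks are functions of $(\mathcal H_\tau,\xi)$ and of earlier fresh randomness, so conditioning on them does not change this probability. Thus, given $\mathcal H_t$, the marks are independent Bernoulli$(\kappa_\tau)$ variables, and the vector $M$ is independent of $\xi$.

Set $\gamma_\tau=\delta\rho_\tau$. Let $b_j$ be the sum of $\gamma_\tau M_\tau$ over the regular steps with entry $j$.

*Step 4: the marks account for the staleness.* We must allow for the dependence of $p$ on the algorithm's coins.

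For each fixed $F\subseteq[Z]$, let $p^F$ be the subgradient obtained by forcing updates at exactly the steps in $F$. It depends only on the instance, and $p=p^\Theta$. Define
$$X_\tau^F=\frac s2\,p_j^F\gamma_\tau\mathbf 1_{K_\tau}\in[0,1].$$
The instance and $\mathcal H_\tau$ determine $A_\tau^\circ$. Given these, the mean of $X_\tau^F$ is
$$\bar X_\tau^F=\frac s2\,p_j^F\delta\lambda\,\mathbf 1_{A_\tau^\circ}.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, iterated conditioning gives
$$\mathbb E\exp\sum_\tau\big(\bar X_\tau^F/2-X_\tau^F\big)\le1.$$

Sum this over $F$ with weights $(Z+1)^{-|F|}$, whose total is at most $\exp(1)$. Keep only the term $F=\Theta$, and apply Jensen's inequality. We obtain
$$\mathbb E\sum_\tau\big(\bar X_\tau^\Theta/2-X_\tau^\Theta\big)\le1+\mathbb E|\Theta|\ln(Z+1).$$
By $M_\tau\ge\mathbf 1_{K_\tau}$, $\lambda T=R$ and Lemma 4,
$$R\,e^\circ\le2\,\mathbb E\langle p,b\rangle+\frac4s\big(1+\epsilon^{-2}\ln(Z+1)\big).\tag{8}$$

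*Step 5: the marks force larger losses at $w^*$.* Let $g_j(M)=\mathbb E_t[G_j\mid M]$. We check the hypotheses of Lemma 6 for $g_j$ and $b_j$ under $\mathbb P_t$.

On $A_\tau$, the inequalities $\ell_j\ge c_\tau$ and $a_j\le h_{\tau,j}$ give
$$\mathbb E[G_j\mid\mathcal H_\tau,c_\tau]\ge c_\tau(m_\tau^+)-a_j(m_\tau^+)\ge\delta.$$
By $0\le G_j\le3$, regularity and (5),
$$\mathbb E_t[G_jM_\tau]\ge\frac\lambda{\rho_\tau}\big(\delta\,\mathbb P_t(A_\tau)-3\,\mathbb P_t(B_\tau)\big)\ge\frac{\lambda\delta\pi}4=\frac{\kappa_\tau\gamma_\tau}{16}.$$
So $\mathbb E_t[g_j\mid M_\tau=1]\ge\gamma_\tau/16$.

Next, at every step $u$ of the algorithm,
$$h_{u+1,j}(m_{u+1})=h_{u,j}(m_{u+1})+D_u\mathbf 1\{\text{step }u\text{ queries }j\}.$$
Convexity gives $\mathbb E[h_{u,j}(m_{u+1})\mid\mathcal H_u]\ge h_{u,j}(m_u)$. It also gives $h_{u,j}(m_u)\le\mathbb E[\ell_j(w^*)\mid\mathcal H_u]$ at all times.

Telescope from $t$ to the end of the run, and keep only the regular steps with entry $j$. By (5),
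$$\mathbb E_tG_j\ge\sum_\tau\delta\,\frac\lambda{\rho_\tau}\,\mathbb P_t(A_\tau)\ge\sum_\tau\frac{\lambda\delta\pi}2=\frac18\,\mathbb E_tb_j.$$

So Lemma 6 applies to every $j$. Since $p_j\le1/s$,
$$\mathbb E\langle p,b\rangle\le300\Lambda^3\,\mathbb E\sum_jp_j\mathsf Tg_j+O(\Lambda\eta/\alpha).$$
Combining this with (3), (7), (8) and the definition of $R$,
$$2e_i\le\mathbb E\sum_jp_j\mathsf Tg_j+O(\epsilon).\tag{9}$$

*Step 6: the vector $z_t$.* Let $\varphi(M)=\mathbb E_t[\ell(w^*)\mid M]$, and set $z_t=\mathsf T\varphi(M)$.

By Jensen's inequality, $\sigma(z_t)\le\mathsf T\big(\mathbb E_t[L^*\mid M]\big)$. Since $\mathsf T$ preserves means, $\mathbb E\sigma(z_t)\le\mathbb EL^*$.

By (6) and the independence of $M$ and $\xi$,
$$\mathbb E_t[a_j(w^*)\mid M]\ge\mathbb E_ta_j(\xi)-\epsilon\ge a_j(m_t)-2\epsilon.$$
Hence $z_{t,j}\ge y_{t,j}+\mathsf Tg_j-2\epsilon$ for every $j$. Together with (1) and (9), this proves the proposition. ∎

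### Proof of Theorem 1

For $t$ in phases $1,\dots,\Lambda-1$, take $z_t$ from Proposition 7. For $t$ in the last phase, take $z_t=\mathbb E[\ell(w^*)\mid\mathcal H_t]$. This choice satisfies $z_t\ge y_t$ and $\mathbb E\sigma(z_t)\le\mathbb EL^*$.

The subgradient inequality gives
$$L(\bar w)\le\sigma(z_t)+\langle p,\ell(\bar w)-z_t\rangle.$$
Average over $t$ with the weights that define $\bar w$. By convexity of the losses and $p\ge0$,
$$\mathbb E[L(\bar w)-L^*]\le\sum_i\omega_i\,\mathrm{avg}_{t\in i}\Big(\mathbb E\langle p,\ell(w_t)-y_t\rangle-\mathbb E\langle p,z_t-y_t\rangle\Big).$$
By Lemma 5 and Proposition 7, the right-hand side is at most
$$3\omega_1+\sum_{i=2}^\Lambda(\omega_i-2\omega_{i-1})e_i+O(\epsilon).$$
The sum vanishes, and $\omega_1\le2\eta$. So the average suboptimality is $O(\epsilon)$.

By Lemma 4, we may apply Lemma 3 with $q=n+nR\Lambda^4$. Rescaling $\epsilon$ by a constant completes the proof. ∎

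### Proof of Theorem 2

Set
$$d=\lfloor\tfrac12\log_5(1/\epsilon)\rfloor,\quad n_1=\lfloor n/4\rfloor,\quad k=\Big\lfloor\frac{n_1}{16d^2}\Big\rfloor,\quad\beta=\frac k{n_1},\quad q=\Big\lfloor\frac{n_1}{100}\Big\rfloor.$$
In this proof, $o(1)$ refers to $n\to\infty$ with $\epsilon$ fixed.

*Step 1: codes.* Let $H=\lceil2\beta q\rceil$. Let $\Gamma$ be the number of binary strings of length $q$ with at most $H$ ones. Then $\Gamma\le(eq/H)^H\le\beta^{-2H}$.

For each $i\in[d]$ and $b\in\{\pm1\}$, let the code $\mathcal C_{i,b}$ be a list of $n^3\Gamma^2$ independent uniform $k$-subsets of $[n_1]$.

There are $3^{n_1}$ ways to prescribe membership on some of the entries. Apply Hoeffding's inequality and a union bound. With probability $1-o(1)$, the frequency of every prescription in every code is within $1/(n\Gamma)$ of its probability under a uniform $k$-subset. Call such codes *typical*.

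Consider any decision tree making $q$ distinct membership queries. For a uniform $k$-subset, the number of positive answers is hypergeometric with mean $\beta q$. It is therefore at most $H$ with probability $1-o(1)$. At most $\Gamma$ leaves have at most $H$ positive answers. Hence typical codes satisfy:

**(P)** For every decision tree of depth at most $q$, the answers on a uniform word of $\mathcal C_{i,b}$ are within total variation $o(1)$ of the answers on a uniform $k$-subset. The bound is uniform over trees.

*Step 2: instances.* A *node* is a string $v\in\{\pm1\}^{i-1}$, for $i\in[d]$. Independently for each node, draw a uniform sign $b_v$ and a uniform word $P_v$ of $\mathcal C_{i,b_v}$.

The *true path* $x\in\{\pm1\}^d$ is defined by $x_i=b_{v_{i-1}}$, where $v_i=(x_1,\dots,x_i)$ and $v_0$ is empty.

Let $\mathcal W=\{u/(2\sqrt d):u\in[-1,1]^d\}$. In terms of $u$, the losses are $1/(2d)$ times the following functions.

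- Each *data entry* $j\in[n_1]$ has the function
$$\max\Big\{0,\ \max_{v:\,j\in P_v}\big(1-\|u_{1:|v|}-v\|_1\big)\Big\}.$$
- For each $(i,b)$, there is a block of $k$ *helper entries*, each with the function $-(3+bu_i)/4$.
- The remaining entries are identically zero. There are at least $n/2$ of them.

On the cube, $\|u_{1:|v|}-v\|_1=|v|-\langle v,u_{1:|v|}\rangle$. So all the losses are convex and 1-Lipschitz in $w$.

The family $\mathcal G$ has one set for each $i$, $b$ and $P\in\mathcal C_{i,b}$. That set consists of $P$, the helper block $(i,b)$, and all the zero entries.

*Step 3: near-minimisers reveal the path.* At $u=x$, the data functions form the indicator of $U=\bigcup_iP_{v_{i-1}}$. The unscaled sum over the set $(i,b,P)$ is
$$|P\cap U|-k\ \text{ if }b=x_i,\qquad|P\cap U|-k/2\ \text{ if }b=-x_i.$$

Over the draw of the codes and the instance, given $x$, the words of $\mathcal C_{i,-x_i}$ are independent of $U$. Since $|U|\le dk$, each such word has
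$$\mathbb P(|P\cap U|\ge k/2)\le2^k(d\beta)^{k/2}\le\beta^{k/4}.$$
There are at most $dn^3\beta^{-4H}$ such words, and $4H\le0.08k+4$. A union bound gives $L^*\le0$ with probability $1-o(1)$.

We may therefore fix typical codes for which $L^*\le0$ with probability $1-o(1)$ over the instance alone. This fixes $\mathcal G$.

Suppose $L(w)\le10\epsilon$, and let $r_i=\|u_{1:i}-v_i\|_1$. The set $(i,x_i,P_{v_{i-1}})$ gives
$$k\big(|u_i-x_i|/4-r_{i-1}\big)\le20dn\epsilon.$$
Thus $r_i\le5r_{i-1}+O(d^3\epsilon)$, with $r_0=0$. It follows that $r_d=O(d^3\sqrt\epsilon)<1$ for small $\epsilon$, and so $\mathrm{sign}(u)=x$.

Now take any algorithm with expected suboptimality at most $\epsilon$ and expected cost at most $Q$. By Markov's inequality, it identifies $x$ within $10Q$ queries with probability at least $0.8-o(1)$. We stop it after that many queries.

*Step 4: finding the path is slow.* Only data queries are informative. At a point $u$, only prefixes of $\mathrm{sign}(u)$ can contribute a positive term, where zeros are given the sign $+1$. Say that the query $(j,u)$ *touches* these $d$ nodes.

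The memberships of $j$ in the words of the touched nodes determine the value and a valid subgradient, which we let the oracle return. Strengthen the oracle to reveal these memberships. After a node $v$ has been touched $q$ times, also *open* it by revealing $(b_v,P_v)$. Simultaneous openings are processed from the root downwards.

Compare this with an ideal experiment. There, each node answers according to its own uniform $k$-subset, independent of $b_v$, until it is opened. At that point $P_v$ is drawn from its code, conditioned on the answers given. If no word is consistent with those answers, $P_v$ is arbitrary.

Replace real nodes by ideal nodes one at a time. With all other randomness fixed, the touches of the replaced node up to its opening form a decision tree of depth at most $q$. By (P), each replacement changes the joint law of the signs and the transcript by $o(1)$. There are fewer than $2^d$ nodes, so the total change is $o(1)$.

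We now work in the ideal experiment. For $1\le i\le d-2$, consider the moment when $v_{i-1}$ is opened. Its $q$ touches are split between its two children, so one child has at most $q/2$ of them. With probability $1/2$, independently of the past, this child is $v_i$. Opening $v_i$ then takes at least $q/2$ further queries.

By Hoeffding's inequality, the probability of opening $v_{d-2}$ in fewer than $(d-2)q/8$ queries is at most $e^{-(d-2)/8}$.

If $v_{d-2}$ is unopened, then so are its children. In that case, the last two signs of $x$ are uniform given the transcript and $v_{d-2}$. Thus $10Q<(d-2)q/8$ would limit the success probability to
$$\tfrac14+e^{-(d-2)/8}+o(1).$$
For small $\epsilon$ and large $n$, this contradicts Step 3. Hence $Q\ge(d-2)q/80=\Omega(n\log(1/\epsilon))$. ∎
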